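# A NEARLY QUADRATIC LOWER BOUND FOR MEHROTRA TYPE PREDICTOR-CORRECTOR ALGORITHMS WITH AN UNDAMPED CORRECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible Mehrotra type algorithms for linear programming that take the longest step in the negative infinity neighborhood, use a fixed and sufficiently large centering parameter, and give the second order term a fixed positive weight. For every $\delta>0$ and all large $n$, we show that there is a problem with $n$ variables and real data on which $n^{2-\delta}$ iterations fail to halve the duality gap. The starting point lies in the neighborhood, but not on the central path. The same algorithms need at most $O(n^2\log\frac1\varepsilon)$ iterations, so their worst-case exponent is exactly two. The lower bound also applies to the safeguarded algorithm of Salahi, Peng and Terlaky. Deleting the second order term, or damping it adaptively, is known to give $O(n\log\frac1\varepsilon)$ iterations. Hence the undamped corrector can slow the algorithm down by a factor of almost $n$.

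*2020 Mathematics Subject Classification.* 90C05, 90C51, 90C60.

*Key words and phrases.* Interior-point algorithm, linear programming, Mehrotra's corrector, wide neighborhood, iteration complexity, lower bound.

## 1. Introduction

Interior-point methods (IPMs) became a central tool of linear programming (LP) after the work of Karmarkar [8]. The primal-dual method of Kojima, Mizuno and Yoshise [9] takes long steps in a wide neighborhood of the central path. With $n$ variables, it reduces the duality gap by a factor $\varepsilon$ in $O(n\log\frac1\varepsilon)$ iterations; see also [13]. Most solvers add the second order correction of Mehrotra [10], which is very effective in practice.

In theory, the correction has been a source of difficulty. Cartis [4] showed that a related corrector method can fail to converge. Zhang and Zhang [15] obtained polynomial bounds by multiplying the corrector by the square of the step length. Salahi, Peng and Terlaky [11] kept the full corrector, safeguarded the centering parameter, and proved an $O(n^2\log\frac1\varepsilon)$ bound. They lowered it to $O(n\log\frac1\varepsilon)$ by damping the second order term with the predictor step length. For a variant with a centering predictor, Almeida and Teixeira [2] obtained a bound of order $n^4$, and Asadi and Mansouri [3] reported a bound of order $n$ after a similar damping.

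These are comparisons of upper bounds. They leave open whether damping improves the algorithm or only its analysis. The known lower bounds do not decide this. The bound of Todd and Ye [12] for long-step methods has order $n^{1/3}$. Those based on the shape of the central path [1, 6] apply to short-step methods too, so they cannot exceed order $\sqrt n\log\frac1\varepsilon$. One might even expect the short steps to be transient, since the corrector enlarges the products $x_is_i$ in exactly those coordinates where the predictor is large.

In this paper we show that the short steps can persist. With a fixed, sufficiently large centering parameter and any fixed positive weight on the second order term, the longest-step algorithm can need $n^{2-\delta}$ iterations to halve the gap (Theorem 4.7). The problems have real data, and the starting point lies on the boundary of the neighborhood. Thus the exponent in the bound of [11] is optimal, and the benefit of adaptive damping is real. To our knowledge, no lower bound superlinear in $n$ at fixed accuracy was known for these algorithms.

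The idea is as follows. A small product $x_is_i$ that is exposed to a large predictor grows exponentially, and after a delay it redirects the predictor. A tree of such delayed switches sends the predictor to almost $n$ coordinates in turn. Each of them produces a pulse in the corrector direction, and one further coordinate is made to follow all the pulses. The neighborhood bounds the sum of the squares of the changes of this coordinate. The number of iterations is therefore at least the square of the number of pulses.

Three ingredients are borrowed. Replacing a dissipative network by a lossless one with resistive terminations is classical in circuit theory [5]. Passing between skew-symmetric systems and LP is standard; compare [14]. The variables $s-x$ and $s+x$ come from smoothing methods; see [7] and the references there.

We write $xs$ for the componentwise product and $e$ for the all ones vector. Also, $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on the parameters of the algorithm and may change from line to line. Constants in $O_B(\cdot)$ may also depend on an integer $B$ introduced later. All $o(\cdot)$ terms are uniform and refer to $n\to\infty$ with $B$ fixed.

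Section 2 presents the algorithm and its upper bound. Section 3 constructs the problems, and Section 4 analyzes the algorithm on them. Section 5 contains concluding remarks.

## 2. The algorithm and its preliminaries

Consider the pair of problems

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank and $n$ columns. Let $\mathcal F^0$ be the set of strictly feasible triples and let $\mu=x^Ts/n$. The negative infinity neighborhood is

$$\mathcal N_\infty^-(\gamma)=\{(x,y,s)\in\mathcal F^0: xs\ge\gamma\mu e\}.$$

Fix $\gamma,\sigma\in(0,1)$, $\sigma_a\in[0,1]$ and a weight $\vartheta\in(0,1]$. The predictor and corrector directions solve

$$A\Delta x^a=0,\quad A^T\Delta y^a+\Delta s^a=0,\quad s\Delta x^a+x\Delta s^a=\sigma_a\mu e-xs,\tag{1}$$

$$A\Delta x=0,\quad A^T\Delta y+\Delta s=0,\quad s\Delta x+x\Delta s=\sigma\mu e-xs-\vartheta\Delta x^a\Delta s^a.\tag{2}$$

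Throughout, we assume that

$$\beta:=\sigma(1-\gamma)-\vartheta\,\frac{(\sigma_a-\gamma)^2}{4\gamma}>0.\tag{3}$$

**Algorithm 1.**

**Require:** a point of $\mathcal N_\infty^-(\gamma)$ with normalized gap $\mu_0$, and $\varepsilon>0$.

**while** $\mu>\varepsilon\mu_0$ **do**

- (a) solve (1);
- (b) solve (2);
- (c) find the largest $\alpha\in[0,1]$ with $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)\in\mathcal N_\infty^-(\gamma)$;
- (d) move to this point.

**end while**

We remark the following.

1. The safeguarded algorithm of [11] has $\sigma_a=0$ and $\vartheta=1$. Whenever the largest feasible predictor step is below a fixed threshold, it uses a fixed $\sigma\ge\gamma/(1-\gamma)$, and its iteration is then that of Algorithm 1. These parameters satisfy (3).
2. The algorithm of [2], as described in [3], has $\sigma_a=\vartheta=1$ and $\sigma=\gamma/(1-\gamma)$. Our assumptions hold for $\frac13<\gamma<\frac12$. This range contains the value used in the experiments of [3].

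For an affine function $f$ of $(x,s)$, let $\dot f$ be its change along the corrector direction. Let $\tilde f$ be $\sqrt\vartheta$ times its change along the predictor direction. For one *pair* $(x_i,s_i)$ we drop the index and put $w=xs$. The last equations of (1) and (2) become

$$s\tilde x+x\tilde s=\lambda w,\qquad s\dot x+x\dot s=2\chi w,\tag{4}$$

where $\lambda=\sqrt\vartheta(\sigma_a\mu/w-1)$ and $2\chi w=\sigma\mu-w-\tilde x\tilde s$. A step of length $\alpha$ changes $\mu$ to $\mu(\alpha)=(1-(1-\sigma)\alpha)\mu$.

**Lemma 2.1.** *If $w\ge\gamma\mu$ and (4) holds, then*

$$G(\alpha):=(x+\alpha\dot x)(s+\alpha\dot s)-\gamma\mu(\alpha)=(1-2\alpha)(w-\gamma\mu)+\alpha\beta'+\alpha^2\dot x\dot s,$$

*where $\beta'=w-\gamma\mu+\sigma(1-\gamma)\mu-\tilde x\tilde s\ge\beta\mu$.*

*Proof.* The identity follows by expansion. By (4), $\tilde x\tilde s\le\vartheta(\sigma_a\mu-w)^2/(4w)$. The derivative of this bound in $w$ is at most $1/4$. Comparing with $w=\gamma\mu$ gives $\beta'\ge\beta\mu$. ∎

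The next result follows the argument of [11].

**Proposition 2.2.** *Algorithm 1 stops after $O(n^2\log\frac1\varepsilon)$ iterations.*

*Proof.* For orthogonal vectors, $\|pq\|_1\le\|p+q\|^2/2$. Applied to the scaled predictor, this gives $\sum_i|\tilde x_i\tilde s_i|\le Cn\mu$. Applied to the scaled corrector, it gives $\sum_i|\dot x_i\dot s_i|\le2\sum_i\chi_i^2w_i\le Cn^2\mu$. By Lemma 2.1, every step has length at least $\kappa/n^2$. ∎

## 3. Construction of the problems

The construction uses constants $\eta,\kappa_1\le1$ and $H,C_2\ge1$. They are fixed in Lemmas 4.2 and 4.3 and depend only on the parameters of the algorithm. Let $\delta\in(0,\frac1{10})$, let $B$ be a large integer, and then let $n$ be large. Put

$$P^2=\frac n{\log n},\qquad \tau=n^{-2\delta},\qquad D=\lfloor(1-3\delta)\log_Bn\rfloor,$$

$$S_\ell^2=\frac{P^2\tau}{B^2}\Big(\frac{\kappa_1}B\Big)^{\ell-1},\qquad K_\ell=\frac{C_2^\ell}P\qquad(1\le\ell\le D).$$

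We take $B$ so large that $(C_2^2/\kappa_1)^D\le n^{\delta/2}$. Then

$$n^{\delta/4}\le S_D^2\le n^\delta,\qquad B^\ell S_\ell^2\le P^2\tau,\qquad K_\ell\ge\frac1n,\qquad K_\ell S_\ell=o(1).\tag{5}$$

### 3.1. The core

The core is a system of pairs in which each $u=s-x$ is an affine function of the earlier variables $x_i$. We call such functions *wires*. There are three kinds of elements.

A **source** is a pair with $s=x$, started at $x=P$. Its output is the wire $v=x$, and $\dot x\dot s=\dot v^2$.

A **switch** with input wire $v$ consists of two pairs with $s_\pm=x_\pm\pm v+\text{const}$. Put

$$d=\tfrac12(x_+-x_-),\qquad m=\tfrac12(x_++x_-).$$

Its outputs are the *through wire* $v+d$, the *tap* $d$ and the *mean* $m$. We have

$$\dot x_+\dot s_++\dot x_-\dot s_-=(\dot v+\dot d)^2+\dot d^2+2\dot m^2-\dot v^2.\tag{6}$$

A switch has a scale $S$. The initial values of each of its pairs are parameters, with $u(0)\in[S/2,2S]$ and $w(0)\in[1,4S^2]$. They determine the constants.

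A **gate** with input wires $a,a'$ is a pair with $s=x+a'-a$, started at $w=\gamma$. Its output is $o=a-x$. We have

$$0<\min\{a,a'\}-o\le\sqrt w,\qquad 2\dot x\dot s=\dot o^2+(\dot o-\dot a-\dot a')^2-\dot a^2-\dot a'^2.\tag{7}$$

A **module** of level $\ell$ with input $v$ consists of $2B$ switches of scale $S_\ell$ in series. Switch $j$ has input $v_j$, where $v_{2B}=v$ and $v_{j-1}=v_j+d_j$. The module also contains a gate with inputs $m_{2B}/S_\ell$ and $0$, called its *sensor*.

The source feeds one module of level 1. For $\ell<D$, the taps $d_1,\dots,d_B$ of each module of level $\ell$ feed $B$ modules of level $\ell+1$. The switches $j\le B$ at level $D$ are the *leaves*. There are $B^D$ of them.

The **collector** consists of further gates. Each leaf feeds a gate with inputs $m-S_D$ and $S_D-m$. The negated outputs of these gates enter a balanced binary tree of gates, whose output is called $F$. A *final gate* has inputs $F/S_D$ and $0$.

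The core has the form $s=Mx+q$. When we add the identities above, each negative square is absorbed by a square from the element that produces that wire. Hence

$$\dot x^TM\dot x=2\sum_r\dot f_r^2.\tag{8}$$

Each element contributes a bounded number of functions $f_r$. Each $f_r$ is a bounded multiple of one of $v+d$, $d$, $m$, $o$, $o-a-a'$, shifted to vanish initially.

We assign a size $Z_r$ to each $f_r$. For the elements of a module of level $\ell$, let $Z_r=S_\ell\log n$. For a collector gate with $k$ leaves below it, let $Z_r=\sqrt k\,S_D\log n$.

### 3.2. The linear program

A **box** of size $Z$ consists of two pairs, started at $x_\pm=s_\pm=Z$, with $x_++x_-=2Z$. Its input $\omega$ and output $\omega'$ are defined by

$$x_\pm=Z\pm(\omega-\omega'),\qquad s_--s_+=2(\omega+\omega').$$

For each $r$, take a chain of $L=\lceil\log^3n\rceil$ boxes of size $Z_r$, where each output is the next input. Let $\omega_{r,0}$ be the first input and $\omega_{r,L}$ the last output. We connect the chains to the core by

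$$\omega_{r,0}=f_r+\omega_{r,L},\qquad s=Mx+q+4\sum_r\omega_{r,L}\nabla f_r.\tag{9}$$

Let $n'$ be the total number of pairs, and let $W\subset\mathbb R^{2n'}$ be the space of directions that respect all these equations.

**Lemma 3.1.** *For every choice of the parameters there is an LP with $n$ variables, and a point of $\mathcal N_\infty^-(\gamma)$ with $\mu=1$, with the following property. Algorithm 1 acts on two identical copies of the $n'$ pairs, using the unique solutions of (4) in $W$. The remaining pairs do not restrict steps $\alpha\le\frac12$.*

*Proof.* By (8) and (9), the core contributes $2\sum_r(\dot\omega_{r,0}^2-\dot\omega_{r,L}^2)$ to $\dot x^T\dot s$. Each box contributes $-2(\dot\omega^2-\dot\omega'^2)$. Thus $\dot x^T\dot s=0$ on $W$.

There are $n'$ equations, and this quadratic form has signature $(n',n')$. Hence $\dim W=n'$ and $W^\perp=\{(\dot s,\dot x):(\dot x,\dot s)\in W\}$.

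Use the primal vector $(x,s,x')$ and the dual slack $(s,x,s')$, where $x'=e$ has $n-2n'$ entries. Choose $A$ with null space $W\times\{0\}$, and choose $b,c$ so that the initial point is feasible. Uniqueness of the Newton directions preserves the symmetry between the two copies.

By (5), both $n'$ and the initial sum of the $n'$ products are at most $P^2+O_B(P^2\tau\log^6n)=o(n)$. So we can start $s'$ at $(1+o(1))e$ and obtain $\mu=1$. The additional pairs have $\dot x'=0$, and Lemma 2.1 gives the last claim. ∎

### 3.3. The choice of the parameters

We choose the parameters by applying Brouwer's theorem to an **auxiliary run**. Let $\zeta=\exp(-\log^2n)$. The unknowns are the switch parameters, together with numbers $\dot\xi_{r,k},\tilde\xi_{r,k}\in[-\zeta,\zeta]$ for each chain $r$ and step $k$. Start with $t_0=0$ and $\mu=1$. Step $k$ is defined as follows.

1. Solve (4) on the core, using $\tilde\xi_{r,k},\dot\xi_{r,k}$ in place of $\tilde\omega_{r,L},\dot\omega_{r,L}$ in (9). Then solve (4) along each chain, with first inputs $\tilde f_r+\tilde\xi_{r,k}$ and $\dot f_r+\dot\xi_{r,k}$.
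2. Let $\bar\alpha_k$ be the largest $\alpha\in[0,\frac14]$ such that every core pair satisfies
$$(1-2\alpha)(w-\gamma\mu)^++\alpha\max\{\beta',\beta/2\}+\alpha^2(\dot x\dot s)^-\ge0.$$
3. Let $\alpha_k$ be the minimum of $\bar\alpha_k$, of $\tau-t_k$, and of the numbers $\eta S^2/\tilde v^2$ over all modules. Here $S$ and $v$ are the scale and the input of the module.
4. Take the step and project every variable onto $[n^{-2},n]$. Replace $\mu$ by $\mu(\alpha_k)$, and put $t_{k+1}=t_k+\alpha_k$.

Always $\mu\ge1-\tau$. By (8) and the projection, the core equations are uniquely solvable, and all core directions are bounded by $n^C$. The box equations are uniquely solvable as well; see (16) below. Therefore $\alpha_k\ge n^{-C}$ unless $\alpha_k=\tau-t_k$. A fixed number of steps thus reaches time $\tau$, and later steps have length zero.

The functions in item 2 are concave in $\alpha$, and they change sign at any root in $(0,\frac14]$. Hence the whole run depends continuously on the unknowns.

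We identify step $k$ with the time interval $[t_k,t_{k+1})$ and interpolate the variables linearly. Directions and their coefficients keep the values that they have at $t_k$.

Each switch receives a **tuning time**. The first module has reference time $T_0=0$. For any other module, $T_0$ is the tuning time of the switch that feeds it. The tuning time $T_j$ of switch $j$ is defined by

$$\int_{T_0}^{T_j}\max\{\tilde v^2,1\}\,dt=(B+j)HS^2,\tag{10}$$

with $T_j=\tau$ if there is no solution. These times are continuous in the unknowns.

Now update the unknowns. For each pair of a switch with scale $S$ and tuning time $T$, let

$$u(0)\mapsto u(0)+S-u(T),\qquad w(0)\mapsto w(0)+2S^2-w(T).\tag{11}$$

Replace $\dot\xi_{r,k},\tilde\xi_{r,k}$ by the computed outputs $\dot\omega_{r,L},\tilde\omega_{r,L}$. Finally, project each unknown onto its interval. This is a continuous map of a compact box into itself. **From now on, we fix one of its fixed points.**

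## 4. Analysis of the algorithm

We first analyze the auxiliary run, and then show that it is a run of Algorithm 1. Let $N$ be its number of positive steps.

The numbers $\xi$ perturb the core equations by less than any power of $1/n$. We carry their effect explicitly only in the quantity $R$ of Lemma 4.2. Elsewhere it is dominated by the displayed error terms.

By Lemma 2.1 and item 2, a core pair stays positive and satisfies $w\ge\gamma\mu$ until it is first projected. In particular, it is never projected if we can show that $x,s\le n$.

For a core pair, put $z=x+s$ and $\rho=x/z$. Solving (4) gives

$$\tilde x=-\rho\tilde u+\frac{\lambda w}z,\qquad \frac{\dot x}x=\frac{-\dot u+2\chi s}z,\qquad 2\chi=\frac{\tilde u^2}{z^2}-\frac{\lambda u\tilde u}{z^2}+\psi,\tag{12}$$

where $\psi=\sigma\mu/w-1-\lambda^2w/z^2$. When $w\ge\kappa\mu$, the functions $\lambda$ and $\psi$ are bounded, and so are their derivatives with respect to $\log x$ and $\log s$. After a step of length $\alpha$,

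$$\frac{w_{\rm new}}w=(1+\alpha\chi)^2-\frac{\alpha^2(\dot u-\chi u)^2}{z^2}.\tag{13}$$

**Lemma 4.1.** *Let $\Omega=\int(1+\tilde u^2/z^2)\,dt$, taken over an initial period in which a core pair is not projected. In this period $w\le w(0)e^{C\Omega}$. If $w(0)=\gamma$ and $\Omega\le1$, then*

$$\sum_k\alpha_k^2\dot u_k^2/z_k^2\le C\Omega.$$

*Proof.* By (12), $\int|\chi|\,dt\le C\Omega$, so (13) gives the first claim. For the second, take logarithms in (13) and sum. Since $w/w(0)\ge\mu\ge e^{-C\Omega}$, we obtain $\sum\alpha^2(\dot u-\chi u)^2/z^2\le C\Omega$. It remains to use $|u|\le z$ and $\sum\alpha^2\chi^2\le C\Omega^2$. ∎

For a wire $v$ and a set of times $I$, define

$$p=\tilde v,\qquad \nu[v]=|\dot v|+C_0|p|,\qquad E(I)=\int_Ip^2\,dt,\qquad V(I)=\int_I\nu[v]\,dt.$$

The constant $C_0\ge1$ is chosen in the next proof.

**Lemma 4.2.** *Let $\eta$ be a sufficiently small constant. Consider a switch with scale $S$ and tuning time $T<\tau$. Suppose that no pair on which its input depends is projected, and that the input satisfies*

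$$E([0,\tau])\le2B^3S^2,\qquad V([0,\tau])=o(S),\qquad \alpha_kp_k^2\le2\eta S^2.$$

*Then the switch is never projected, $x_\pm(T)=S$, and the following statements hold with $\varphi(t)=S^{-2}\int_T^tp^2$.*

*(a) If $\varphi\le0$, then $\kappa e^{C\varphi}\le x_\pm/S\le Ce^{\kappa\varphi}$. If $\varphi\ge0$, then $\kappa\sqrt{1+\varphi}\le x_\pm/S\le C\sqrt{1+\varphi}$.*

*(b) On a given step, evaluate $\varphi$ at its start and put $\bar\rho=(\rho_++\rho_-)/2$. Let $V^*$ be the value of $V$ on the steps between this step and the one containing $T$, both included. Put*

$$\Gamma=\begin{cases}Ce^{\kappa\varphi},&\varphi\le0,\\ C(1+\varphi)^C,&\varphi>0,\end{cases}\qquad R=\Gamma V^*+n^{-10}.$$

*Then $\bar\rho\le\Gamma$, and $\bar\rho\ge\kappa$ if $\varphi\ge-2\eta$. Moreover,*

$$\begin{aligned}|\tilde d+\bar\rho p|&\le R,\\ \nu[v+d]&\le(1-\bar\rho/2)\,\nu[v]+R(1+p^2/S^2),\\ \nu[d]&\le2\bar\rho\,\nu[v]+R(1+p^2/S^2).\end{aligned}\tag{14}$$

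*(c) We have $|\tilde m|\le R|p|/S+O_B(S)$ and $\dot m=\theta p^2/S+O_B(|\dot v|+|p|+S)$. Here $\theta$ lies between two positive constants depending on $B$.*

*Proof.* Each $u_\pm$ changes by $o(S)$ during the run. Thus $z_\pm\ge S/3$, and Lemma 4.1 gives $w_\pm=O_B(w_\pm(0))$. No projection occurs. By (12),

$$\frac{\dot x_\pm}{x_\pm}=\frac{p^2s_\pm}{z_\pm^3}+O\Big(\frac{|\dot v|+|p|}S+1\Big).\tag{15}$$

The error term has integral $o(1)$, so $x_\pm(T)\ge(1-o(1))x_\pm(0)$.

We can now use the fixed point property. At either endpoint of the interval for $u(0)$, the update (11) points strictly inward. Hence $u_\pm(T)=S$. If $w(0)=1$, then $w(T)=O_B(1)<2S^2$. If $w(0)=4S^2$, then $w(T)\ge(4-o(1))S^2$. These endpoints are excluded as well. Therefore $w_\pm(T)=2S^2$, which gives $x_\pm(T)=S$.

Put $X=x_\pm/S$. By (15), $X$ changes by a bounded factor within a step. Also, $S^2s/z^3$ is within constant factors of $(1+X)^{-2}$. Consequently

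$$\log X(t)+X(t)^2-1=\int_T^t\theta_0\,d\varphi+o(1),\qquad \kappa\le\theta_0\le C.$$

This proves (a) and the bounds on $\bar\rho$.

Next, let $r=\log(x_+/x_-)$, so that $r(T)=0$. On a given step, $|u_+-u_-|\le2V^*$. The derivatives of $s/z^3$ with respect to $\log x$ and $u$ are $O(x/z^3)$ and $O(z^{-3})$. Subtract the two equations (12) and use (a). Over any part of step $k$, the change of $r$ is at most $a_k|r_k|+b_k$, where

$$a_k=C\alpha_k\Big(1+\frac{p^2}{S^2}\cdot\frac{e^{\kappa\varphi^-}}{1+\varphi^+}\Big),\qquad b_k=\frac{C\alpha_k}S\Big(|\dot v|+|p|+V^*\Big(1+\frac{p^2}{S^2}\Big)\Big).$$

Choose $\eta\le\frac12$ so small that $a_k\le\frac12$. We may then apply the discrete Gronwall inequality both forward and backward from $T$. Between $T$ and the current step, $\sum a_k\le C+C\log(1+\varphi^+)$ and $\sum b_k\le C(1+|\varphi|)V^*/S$. Thus

$$|r|\le C(1+|\varphi|)^CV^*/S.$$

By (a), this gives $|x_+-x_-|+S|\rho_+-\rho_-|\le R$. For $\varphi<0$, the polynomial factor is absorbed by decreasing $\kappa$ in $\Gamma$. The differences between the two pairs of $\lambda w/z$, $\psi w/z$ and $S^2w/z^3$ are $O(R)$ in the same way. Hence (12) yields

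$$\tilde d=-\bar\rho p+O(R),\qquad \dot d=-\bar\rho\dot v+O(\bar\rho|p|)+O\big(R(1+p^2/S^2)\big).$$

Choose $C_0$ to be at least twice the constant in $O(\bar\rho|p|)$, and enlarge $\Gamma$. This proves (14).

Finally, adding the two equations (12) gives (c), with $\theta$ the average of $Sw_\pm/z_\pm^3$. ∎

We call the input of a module of scale $S$ **$K$-admissible** if two conditions hold.

- **(A1)** There is an interval $J\subset[0,\tau]$, starting at $T_0$, with $E(J)=4BHS^2$. On every step that meets $J$, we have $|p|\ge1/K$ and $|\dot v|\le Kp^2$.
- **(A2)** $E([0,\tau])\le B^3S^2$ and $V([0,\tau])\le C_1KS^2$.

Here $C_1$ depends on $B$ and is chosen below. Under (A1) and (5), $|p|\ge1$ on $J$, so the maximum in (10) has no effect. Define $T_j'$ by $E([T_j,T_j'])=HS^2/2$.

The next lemma is the main step. Its point is that $\kappa_1$ and $C_2$ do not depend on $B$.

**Lemma 4.3.** *The constants can be chosen so that the input of every module of level $\ell$ is $K_\ell$-admissible. Lemma 4.2 applies to every switch, with $R=O_B(K_\ell S_\ell^2)$. The intervals $J$ of different modules of the same level are disjoint. In a module of scale $S$, every mean satisfies $|m-S|\ge S/2$ at the times $T_j'$ and outside $J$.*

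*Proof.* For the source, (12) gives $x=(1+o(1))P$, $|p|=(\sqrt\vartheta/2+o(1))P$ and $|\dot v|\le CP$. Its output is therefore $K_1$-admissible if $C_2$, $B$ and $C_1$ are large.

Now consider a module with $K$-admissible input, where $K=K_\ell$ and $S=S_\ell$. Subscripts refer to its switches, and quantities without subscripts refer to its input.

*Step 1: rough bounds.* By (A2) and item 3 of the auxiliary run, Lemma 4.2 applies to switch $2B$. Downward induction with (14) gives

$$V_j([0,\tau])+R_j=O_B(C_1KS^2)=o(S),\qquad |p_j|\le|p|+o(S).$$

Thus Lemma 4.2 applies to every switch of the module.

*Step 2: the input reaches switch $j$ until $T_j'$.* We claim that, on each step that meets $[T_0,T_j']$,

$$|p|/2\le|p_j|\le2|p|,\qquad \nu[v_j]\le2(1+C_0)Kp^2.$$

For $j=2B$ this follows from (A1). Suppose that it holds for all $l>j$. On the steps in question, it gives

$$\varphi_l\le-(l-j)H/8,\qquad V_l^*\le CKS^2(1+|\varphi_l|).$$

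Summing the bounds of Lemma 4.2(b), we obtain

$$\sum_{l>j}\bar\rho_l\le Ce^{-\kappa H},\qquad \sum_{l>j}R_l\le Ce^{-\kappa H}KS^2.$$

Since $|p|\ge1/K$ and $KS=o(1)$, we have $KS^2=o(|p|)$ and $p^2/S^2\ge1$. Therefore (14) gives

$$|p_j-p|\le Ce^{-\kappa H}|p|,\qquad \nu[v_j]\le\nu[v]+Ce^{-\kappa H}Kp^2.$$

The claim follows for a large constant $H$.

It also follows that $|\varphi_l|\ge H/8$ for every $l$, both at the times $T_j'$ and outside $J$. For large $H$, Lemma 4.2(a) then gives $|m_l-S|\ge S/2$ at these times. We now fix $H$.

*Step 3: condition (A1) for the taps.* On the steps that meet $[T_j,T_j']$, we have $-2\eta\le\varphi_j\le2H$. Hence $\bar\rho_j\ge\kappa$ and $R_j\le CKS^2$. By (14),

$$|\tilde d_j|\ge\kappa|p|,\qquad |\dot d_j|\le CKp^2.$$

In particular, $\int_{T_j}^{T_j'}\tilde d_j^2\,dt\ge\kappa^2HS^2/2$. Choose $\kappa_1\le\kappa^2/8$ and $C_2$ large. Then $d_j$ satisfies (A1) with scale $S'=S\sqrt{\kappa_1/B}$ and constant $K'=C_2K$, on a subinterval of $[T_j,T_j']$ that starts at $T_j$. This also proves the disjointness by induction.

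*Step 4: condition (A2) for the taps $j\le B$.* Let $I^0$ be the union of the steps that meet $J$. Let $I^-$ and $I^+$ be the times before and after $I^0$. In this step, $C'$ denotes constants that depend on $B$ but **not** on $C_1$. Note that $\Gamma_l\le B^C$ throughout.

On $I^0$ we have $V_l^*\le V_l(I^0)$. Starting from (A1) and iterating (14), we find that all through wires and taps have $V(I^0)\le C'KS^2$.

On $I^-$ we have $\varphi_l\le-BH/4$, so $\Gamma_l\le Ce^{-\kappa B}$. Also $V_l^*\le V_l(I^-)+C'KS^2$. For large $B$, iteration of (14) gives $V_l(I^-)\le2V(I^-)+C'KS^2$. It follows that

$$\int_{I^-}\nu[d_j]\,dt\le e^{-\kappa B}V(I^-)+C'KS^2.$$

On $I^+$ all $\bar\rho_l$ are at least $\kappa$. Hence $|p_l|\le(1-\kappa)^{2B-l}|p|+o(S)$, and (14) gives

$$V_{l-1}(I^+)\le\Big(1-\frac\kappa2+B^C(1-\kappa)^{2B-l}+o(1)\Big)V_l(I^+)+C'KS^2.$$

For $j\le B$, the product of these factors over $l>j$ is at most $\exp(-\kappa B+C\log^2B)$. Passing to the tap costs one further factor $B^C$.

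Adding the three parts, we obtain for large $B$

$$\int_0^\tau\nu[d_j]\,dt\le(C'+e^{-\kappa B}C_1)KS^2.$$

Since $K'S'^2=C_2\kappa_1KS^2/B$, this is at most $C_1K'S'^2$ if first $B$ and then $C_1$ are large enough.

Finally, $|\tilde d_j|\le|p|+o(S)$ on $I^0$, and $|\tilde d_j|\le e^{-\kappa B}|p|+o(S)$ on $I^-\cup I^+$. Therefore $\int_0^\tau\tilde d_j^2\,dt\le5BHS^2\le B^3S'^2$ for large $B$. This completes the induction. ∎

For a wire $f$, or an input or output of a box, define

$$\|f\|_*^2=\max_t|f(t)-f(0)|^2+\sum_k\alpha_k^2\dot f_k^2+\int_0^\tau\tilde f^2\,dt.$$

**Lemma 4.4.** *No gate is projected, and $\|f_r\|_*=o(Z_r)$ for every $r$. The bounds $\eta S^2/\tilde v^2$ in item 3 of the auxiliary run are never attained. Moreover, $N\ge B^{2D}+1$.*

*Proof.* By (12), a gate with $w\le2\gamma$ satisfies

$$\tilde o=(1-\rho)\tilde a+\rho\tilde a'+O(1),\qquad \dot o=(1-\rho)\dot a+\rho\dot a'+O(1+\tilde u^2).$$

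By Lemmas 4.2 and 4.3, each output of a switch of scale $S$ has total variation $O_B(S)$, and its norm $\|\cdot\|_*$ is $O_B(S)$.

Consider first the sensor of a module. Lemma 4.2(c) gives $|\tilde u|=O_B(K|p|+1)$, so $\Omega=O_B(K^2S^2+\tau)=o(1)$. By Lemma 4.1, the sensor has $w\le2\gamma$ and $z=O_B(1)$, and it is not projected. Its functions $f_r$ have norm $O_B(1)$.

The same lemma shows that $\alpha_k|\dot m_{2B}|/S=o(1)$ at every step. By Lemma 4.2(c), this implies $\alpha_kp_k^2/S^2=o(1)$. Thus the bound $\eta S^2/p^2$ is never attained.

For the collector, put $\Pi=C\log n+\max|\tilde m|$, where the maximum is over the leaves. Lemma 4.2(c) and (5) give

$$\int_0^\tau\Pi^2\,dt=O_B\big(\tau S_D^2+K_D^2S_D^2\cdot B^DS_D^2\big)=O_B\big(\tau S_D^2C_2^{2D}\big)=o(1).$$

The collector has depth $O(\log n)$. By induction from the leaves, every gate in it has $|\tilde a|,|\tilde a'|\le\Pi$, hence $\Omega=o(1)$ and $w\le2\gamma$. By (7), its output is $O_B(S_D)$, and it is not projected. Moreover,

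$$|\dot o|\le\max|\dot m|+C\Pi^2\log n,$$

where the maximum is over the $k$ leaves below the gate. Thus $\|o\|_*=O_B(\sqrt k\,S_D)$. This proves the bounds on $f_r$.

By (7),

$$F=\min_{\rm leaves}|m-S_D|+O(\log n).$$

The minimum is zero at the tuning time $T_j$ of each leaf. By Lemma 4.3, it is at least $S_D/2$ at the corresponding time $T_j'$. These $B^D$ intervals are disjoint. So the function $u=-F/S_D$ of the final gate has total variation at least $B^D/4$.

This gate has $z=O_B(1)$ and $\Omega=o(1)$. Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\frac{B^{2D}}{16}\le\Big(\sum_k\alpha_k|\dot u_k|\Big)^2\le N\sum_k\alpha_k^2\dot u_k^2=o(N).$$

The last claim follows. ∎

It remains to show that the chains of boxes return almost nothing to the core.

**Lemma 4.5.** *There is a constant $\kappa_0>0$ with the following property. If $Z\ge2$, $\tau\le\kappa_0^2$, and the input of a box satisfies $\|\omega\|_*\le\kappa_0Z$, then $\|\omega'\|_*\le\|\omega\|_*/2$. Moreover, $x_\pm,s_\pm\in[3Z/4,5Z/4]$ throughout.*

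*Proof.* Let $Q$ be the average of $s_\pm/x_\pm$. Equations (4) give

$$\tilde\omega'=\frac{(Q-1)\tilde\omega-\frac12(\lambda_+s_+-\lambda_-s_-)}{Q+1},\qquad \dot\omega'=\frac{(Q-1)\dot\omega-(\chi_+s_+-\chi_-s_-)}{Q+1}.\tag{16}$$

Put $U=\|\omega\|_*$. Assume inductively that $|\omega'|\le U$ and $|\log(w_\pm/Z^2)|\le\kappa_0$ up to the current iterate. All sums and integrals below include the current step.

The four variables equal $Z(1+O(\kappa_0))$. The two pairs differ by $O(U)$, and $Q=1+O(\kappa_0)$. Hence $|\tilde\omega'|\le C(\kappa_0|\tilde\omega|+U)$, so that $\int\tilde\omega'^2\le C\kappa_0^2U^2$.

With $\pi=(|\tilde\omega|+U)/Z$, we have $\tilde x_\pm/x_\pm=O(\pi)$ and

$$2\chi_\pm=\sigma\mu/w_\pm-1+O(\pi+\pi^2).$$

Since $\int(\pi+\pi^2)\le C\kappa_0U/Z$, it follows that

$$\int|\chi_\pm|\le C\kappa_0^2,\qquad \int|\chi_+-\chi_-|\le C\kappa_0U/Z.$$

Now (16) gives $\sum\alpha^2\dot\omega'^2\le C\kappa_0^2U^2$. For each pair,

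$$\frac{w_{\rm new}}w=1+2\alpha\chi+\alpha^2\frac{\dot x}x\Big(2\chi-\frac{\dot x}x\Big).$$

The absolute values of the last terms sum to $O(\kappa_0U/Z)$. At the next iterate we therefore have

$$\log(w_\pm/Z^2)=O(\kappa_0^2),\qquad \log(w_+/w_-)=O(\kappa_0U/Z).$$

There $|\omega'|\le2U$, so $\bar s=(s_++s_-)/2$ equals $Z(1+O(\kappa_0))$. The identity

$$w_+-w_-=2\omega(\bar s-Z)-2\omega'(\bar s+Z)$$

then gives $|\omega'|\le C\kappa_0U$. For small $\kappa_0$, this closes the induction and proves the lemma. ∎

**Lemma 4.6.** *The first $N-1$ steps of the auxiliary run are iterations of Algorithm 1 on the LP of Lemma 3.1.*

*Proof.* By Lemma 4.4, the first input of chain $r$ has norm $o(Z_r)$. By Lemma 4.5, no box is projected and $\|\omega_{r,L}\|_*\le2^{-L}Z_r$.

For $k\le N-2$ we have $\alpha_k\ge n^{-C}$. Hence $|\dot\omega_{r,L}|$ and $|\tilde\omega_{r,L}|$ are smaller than $\zeta$ on step $k$. At the fixed point they must equal $\dot\xi_{r,k}$ and $\tilde\xi_{r,k}$. Thus (9) holds exactly, and the computed directions are those of (1) and (2).

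By Lemma 4.4, $\alpha_k=\bar\alpha_k<\frac14$. The core stays in the neighborhood. So do the boxes, by Lemma 4.5, and the remaining pairs, by Lemma 3.1. Some core pair has $G(\alpha_k)=0$ and $\dot x\dot s<0$. Its function $G$ is strictly concave with $G(0)\ge0$, so it is negative beyond $\alpha_k$. Hence $\alpha_k$ is the step length in line (c) of Algorithm 1. ∎

**Theorem 4.7.** *Let the fixed parameters of Algorithm 1 satisfy (3), and let $\delta\in(0,\frac1{10})$. For every sufficiently large $n$, there are an LP with $n$ variables and real data, and a starting point in $\mathcal N_\infty^-(\gamma)$, such that*

$$\mu_k\ge(1-n^{-2\delta})\mu_0\qquad\text{for all }k\le n^{2-7\delta}.$$

*In each of these iterations, the largest feasible step along the predictor direction is $O(n^{-\delta})$, with a constant depending on $\delta$ and the parameters.*

*Proof.* By Lemmas 4.4 and 4.6, at least $B^{2D}\ge n^{2-7\delta}$ iterations have total step length at most $\tau$. This gives the bound on $\mu_k$.

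Consider the switch fed by the source. By (12), $\tilde s_\pm=\pm(1-\rho_\pm)p+O_B(S_1)$. Here $\rho_\pm\le\frac12$, $|p|\ge\kappa P$ and $s_\pm=O_B(S_1)$. One of these two slacks therefore vanishes after a predictor step of length $O_B(S_1/P)=O_B(\sqrt\tau)$. ∎

**Corollary 4.8.** *Under (3), Algorithm 1 needs $n^{2-o(1)}$ iterations in the worst case to halve the gap, and $O(n^2)$ iterations always suffice. The same holds for the safeguarded algorithm of [11] with undamped corrector. Neither algorithm has an $O(n^a\log\frac1\varepsilon)$ bound with $a<2$ that is valid for all starting points in the neighborhood.*

*Proof.* The first statement follows from Proposition 2.2 and Theorem 4.7. On the problems of that theorem, the predictor step is below any fixed threshold for large $n$. By the first remark in Section 2, the algorithm of [11] then generates the iterates of Algorithm 1. Its upper bound is proved in [11]. ∎

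## 5. Concluding remarks

We determined the worst-case exponent of Mehrotra type algorithms that take the longest step in the negative infinity neighborhood, with fixed parameters satisfying (3). Table 1 compares the numbers of iterations needed to halve the gap.

**Table 1.** Worst-case iteration bounds.

| Second order term | Earlier upper bound | This paper |
|---|---|---|
| Absent | $O(n)$ [9, 13] | |
| Damped by the predictor step | $O(n)$ [3, 11] | |
| Full, affine scaling predictor | $O(n^2)$ [11] | at least $n^{2-o(1)}$ |
| Full, centering predictor, $\frac13<\gamma<\frac12$ | $O(n^4)$ [2] | between $n^{2-o(1)}$ and $O(n^2)$ |

The improvement sought in [3, 11] is therefore a property of the algorithms themselves. Adaptive damping saves a factor of at least $n^{1-o(1)}$ in the worst case, and no fixed positive weight satisfying (3) lowers the exponent.

Our problems come from a fixed point argument and are very large, so they do not indicate how the corrector behaves on typical instances. We have not shown that the lower bound holds from a point of the central path, or that it can be multiplied by $\log\frac1\varepsilon$ for arbitrarily small $\varepsilon$. The result also does not cover implementations that enforce no neighborhood.

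## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 140–178.

[2] R. Almeida and A. Teixeira, On the convergence of a predictor-corrector variant algorithm, *TOP*, 23 (2015), 401–418.

[3] S. Asadi and H. Mansouri, A Mehrotra type predictor-corrector interior-point algorithm for linear programming, *Numer. Algebra Control Optim.*, 9 (2019), 147–156.

[4] C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, *Appl. Numer. Math.*, 59 (2009), 1110–1119.

[5] S. Darlington, Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics, *J. Math. and Phys.*, 18 (1939), 257–353.

[6] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.*, 113 (2008), 1–14.

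[7] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.

[8] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, 4 (1984), 373–395.

[9] M. Kojima, S. Mizuno and A. Yoshise, A primal-dual interior point algorithm for linear programming, in *Progress in Mathematical Programming* (ed. N. Megiddo), Springer, (1989), 29–47.

[10] S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM J. Optim.*, 2 (1992), 575–601.

[11] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM J. Optim.*, 18 (2007), 1377–1397.

[12] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62 (1996), 233–252.

[13] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

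[14] Y. Ye, M. J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, *Math. Oper. Res.*, 19 (1994), 53–67.

[15] Y. Zhang and D. Zhang, On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms, *Math. Program.*, 68 (1995), 303–318.
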